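# Orthogonal Foliations of Quadratic Systems with an Idle State: A Jordan Classification and a Sharp Lower Bound on Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** For signed-quadratic actuation maps, Franchi showed that the distribution orthogonal to the fibers is integrable, and that its leaves in an extremal orthant are global, singularity-free right inverses. This work determines how far that result extends when the actuators are coupled. We consider all homogeneous quadratic maps on a Euclidean space that have an *idle state*, meaning a zero at which the Jacobian has full row rank. For such a map, the orthogonal distribution is integrable if and only if the map is the square of a Euclidean Jordan algebra, followed by a linear surjection whose kernel is central and contains the unit. The orthant is then replaced by a symmetric cone, whose leaves are again global right inverses. Every other map in the class drifts. From an open dense set of its idle states, and for all small $\varepsilon$, some closed task loop of length at most $\varepsilon$ displaces the minimum-norm rate allocator by at least a constant times $\varepsilon^5$. The exponent 5 is optimal for every degree of redundancy. If a non-Jordan map has exactly one redundant actuator, then from every idle state a task path of finite length drives this allocator into a singularity, and a small periodic task makes the state grow like $k^{1/6}$ or $k^{1/10}$ after $k$ periods.

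## I. Introduction

A redundant system has more actuators than task variables, and an allocator must choose among the actuator states that produce a given task [1]. For propeller-driven vehicles the standard model is the signed-quadratic map $v\mapsto A_0(v\odot|v|)$, where $v$ collects the rotor speeds and $\odot$ is the entrywise product. In this model each rotor acts independently. Once the wake of one rotor reaches another, products of different speeds enter the map.

A classical allocator selects at each instant the smallest actuator rate that realizes the commanded task rate. It can drift along closed task loops [2], and its repeatability is governed by the integrability of the distribution orthogonal to the fibers [3], [4]. Franchi [5] proved that this distribution is integrable for signed-quadratic maps with one redundant actuator. Its leaves are level sets of a logarithmic potential, and those in an extremal orthant map diffeomorphically onto the task space. Franchi and Mizzoni [6] extended this to arbitrary redundancy and diagonal metrics. Both proofs rely on the separation of the actuator variables.

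The same distribution appears in the study of gradient flows. Li, Wang, Lee, and Arora [7] treat maps with commuting gradient fields, which for quadratic maps is the diagonal case up to a rotation. Marcotte, Peyré, and Gribonval [8] verify integrability for several network parametrizations, including the bilinear map $(t,x)\mapsto tx$. To our knowledge, it has not been determined which coupled quadratic maps retain the geometry of [5], or how slowly the others can drift. We answer both questions.

The analysis is restricted to homogeneous quadratic maps, constant metrics, and systems with an idle state. The last condition is necessary for a right inverse that is differentiable at the zero task. The lower bounds concern the minimum-norm rate allocator and do not exclude non-orthogonal right inverses. Their constants depend on the map and on the initial state.

Within this class, the contributions are the following.

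1. *Global Sections in Symmetric Cones:* The logarithmic potential and the global orthogonal sections extend from orthants to all symmetric cones, for a family of maps that we call Jordan systems (Theorem 1).

2. *Classification and Drift Lower Bound:* No other map has an orthogonal foliation, even locally. Every other map has drift at least of order $\varepsilon^5$ on an open dense set of idle states (Theorem 3).

3. *Collapse and Windup:* For a non-Jordan map with one redundant actuator, tasks of arbitrarily small amplitude drive the allocator from any idle state to a singularity, or to infinity (Theorem 4). Arbitrarily weak rotor interference can cause this (Corollary 1).

4. *Optimality of the Exponent:* For every degree of redundancy, there is a map whose drift is exactly of order $\varepsilon^5$ at all of its idle states (Proposition 1).

Several tools are classical. The convexity argument in Theorem 1 is that of Birch's theorem [9]. Lemma 2 is a form of the ball–box estimate [10]. Identity (5) is familiar from the theory of minimal vectors [11], and Lemma 4 adapts Gelfand's commutativity argument. The last step of Theorem 2 is the Koecher–Vinberg construction of a Jordan product [12, Thm. III.3.1]. Here no cone is given in advance, and the hypotheses of that construction have to be extracted from the absence of fifth-order drift. Jordan algebras also occur in the work of Mendes and Radeschi [13] on equidistant foliations, where the algebra consists of quadratic forms rather than states.

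Section II defines the model, and Section III relates drift to matrix commutators. Section IV constructs the Jordan systems, and Section V proves the classification. Section VI derives the consequences and proves sharpness. Sections VII and VIII summarize and conclude.

## II. Cross-Coupled Quadratic Actuation Model

The kinetic space $\mathcal V\cong\mathbb R^n$ carries a fixed inner product, to which transposes, symmetry, and pseudoinverses refer. The task space is $\mathcal W=\mathbb R^m$, with $m\ge1$.

**Definition 1 (Quadratic Actuation Map).** Given symmetric operators $Q_1,\dots,Q_m$ on $\mathcal V$, the actuation map is

$$f:\mathcal V\to\mathcal W,\qquad f_k(v)=\langle v,Q_kv\rangle. \tag{1}$$

We write $Q_y=\sum_ky_kQ_k$ and $\mathfrak p=\{Q_y:y\in\mathbb R^m\}$.

The Jacobian satisfies $J(v)^Ty=2Q_yv$. A state is *regular* if $J(v)$ has rank $m$, that is, if $y\mapsto Q_yv$ is injective. At regular states, the *orthogonal distribution* is

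$$\Delta(v)=(\ker J(v))^\perp=\mathfrak p\,v .$$

An *orthogonal manifold* is an $m$-dimensional integral manifold of $\Delta$. It is a *global orthogonal section* if $f$ maps it diffeomorphically onto $\mathcal W$.

**Assumption 1 (Idle State).** The set $\mathcal I$ of regular states $c$ with $f(c)=0$ is nonempty. Its elements are called *idle states*.

The set $\mathcal I$ is a manifold of dimension $r=n-m$, the degree of redundancy. Its tangent space at $c$ is $N_c=(\mathfrak pc)^\perp$. The equation $f(c)=0$ says that $c\in N_c$, so $r\ge1$.

**Definition 2 (Lift and Drift).** The *lift* of a piecewise $C^1$ task path $w(\cdot)$ is the solution, within the regular states, of

$$\dot v=J(v)^+\dot w,\qquad f(v(0))=w(0). \tag{2}$$

For $c\in\mathcal I$ and small $\varepsilon>0$, the *drift* $\delta_c(\varepsilon)$ is the supremum of $\|v(T)-c\|$ over the lifts from $c$ of all loops $w:[0,T]\to\mathcal W$ of length at most $\varepsilon$ with $w(0)=w(T)=0$.

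If $\sigma$ inverts $f$ on an orthogonal manifold, then $D\sigma=J(\sigma)^+$. The lifts on that manifold are therefore $\sigma(w(t))$, and they do not drift.

**Remark 1 (Physical Interpretation).** At an idle state the rotors produce no net wrench but can produce every wrench rate. Suppose that each rotor sees an inflow depending linearly on the rotor speeds, and that its thrust changes in proportion to its absolute speed times that inflow. The signed-quadratic map then becomes

$$f^\mu(v)=A_0\big(|v|\odot(v+\mu Mv)\big), \tag{3}$$

where $M$ is the interference pattern and $\mu$ its strength. On each open orthant, (3) has the form (1). Our lower bounds use only an arbitrarily thin cone around an idle state, so they apply to (3) inside the orthants.

## III. Order of the Drift at an Idle State

**Definition 3 (Bracket Order).** Let $\mathfrak p_1=\mathfrak p$, and let $\mathfrak p_{j+1}$ be spanned by the commutators $[Q,B]$ with $Q\in\mathfrak p$ and $B\in\mathfrak p_j$. The *bracket order* of $c\in\mathcal I$ is

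$$d(c)=\inf\{j:\mathfrak p_j\,c\not\subset\mathfrak p\,c\}\in\{2,3,\dots,\infty\}.$$

The elements of $\mathfrak p_j$ are symmetric for odd $j$ and skew for even $j$. Up to sign, the Lie bracket of two linear vector fields is given by the commutator of their matrices. At a regular state, the condition $Bv\in\mathfrak pv$ is the polynomial equation

$$Bv\wedge Q_1v\wedge\dots\wedge Q_mv=0. \tag{4}$$

For $Q$ symmetric and $B$ skew, we will also use

$$\langle v,[Q,B]v\rangle=2\langle Qv,Bv\rangle. \tag{5}$$

**Lemma 1 (Propagation of Integrability).** *If $\Delta$ is integrable on a nonempty open set of regular states, then it is integrable at all regular states. In that case every idle state has $d(c)=\infty$, and $\delta_c(\varepsilon)=0$ for small $\varepsilon$.*

*Proof.* For every $j$ and every $B\in\mathfrak p_j$, equation (4) holds on an open set, hence everywhere. This gives involutivity and $d(c)=\infty$. By the Frobenius theorem, an orthogonal manifold passes through $c$. The map $f$ is locally invertible on it, so short loops have closed lifts. ∎

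**Lemma 2 (Drift Order).** *Let $d=d(c)<\infty$. There are $\kappa,\kappa'>0$ such that, for all small $\varepsilon>0$,*

$$\kappa\varepsilon^d\le\delta_c(\varepsilon)\le\kappa'\varepsilon^d .$$

*Moreover, there are polygonal loops $\ell_+,\ell_-$ and a nonzero $u\in N_c$ such that the lift of $\varepsilon\ell_\pm$ from $c$ ends at $c\pm\varepsilon^du+O(\varepsilon^{d+1})$.*

*Proof.* For $h\in\mathcal W$, let $X_h(v)=J(v)^+h$. These fields generate $\Delta$, as do the linear fields $Q_yv$. By the Leibniz rule, their brackets of length at most $j$ span $(\mathfrak p_1+\dots+\mathfrak p_j)c$ at $c$.

Each $X_h$ projects under $f$ to a constant field, so their brackets of length at least 2 lie in $\ker J$. Those of length $2,\dots,d-1$ therefore take their value at $c$ in $N_c\cap\mathfrak pc=\{0\}$. Some bracket of length $d$ takes a nonzero value $u\in N_c$. Exchanging its two innermost fields gives $-u$.

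*Lower bound.* We use the commutator formula [14]. In a bracket $X$ of length $d$, replace each field by its time-$\varepsilon$ flow and each Lie bracket by a group commutator. The resulting map is $v\mapsto v+\varepsilon^dX(v)+O(\varepsilon^{d+1})$.

For the fields $X_h$, this composition of flows lifts $\varepsilon\ell$ for a fixed polygonal path $\ell$. The path is closed because translations of $\mathcal W$ commute. This gives the loops $\ell_\pm$ and the lower bound.

*Upper bound.* For small $w$, let $\varphi_w$ be the time-one flow of $X_w$, and put

$$\sigma(w)=\varphi_w(c),\qquad G_h(w)=D\varphi_w(c)^{-1}X_h(\sigma(w)).$$

The $j$-th derivative of $s\mapsto G_h(sw)$ at $0$ is $(\operatorname{ad}_{X_w}^jX_h)(c)$, which vanishes for $1\le j\le d-2$. Hence $G_h(w)=G_h(0)+O(\|w\|^{d-1}\|h\|)$. Variation of constants gives

$$D\sigma(w)h-X_h(\sigma(w))=D\varphi_w(c)\int_0^1\big(G_h(sw)-G_h(w)\big)\,ds=O(\|w\|^{d-1}\|h\|).$$

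Along a unit-speed loop of length at most $\varepsilon$, the difference $\eta=v-\sigma(w)$ thus satisfies $\eta(0)=0$ and $\|\dot\eta\|=O(\|\eta\|+\varepsilon^{d-1})$. Grönwall's inequality gives $\|\eta\|=O(\varepsilon^d)$, uniformly over such loops. At the end of the loop, $\eta=v-c$. ∎

## IV. Orthogonal Manifolds in Symmetric Cones

### A. Jordan Systems

A *Euclidean Jordan product* on $\mathcal V$ is a commutative bilinear product $x\circ y=L_xy$ with a unit $\mathbf 1$, such that every $L_x$ is symmetric and $[L_x,L_{x^2}]=0$. An element $z$ is *central* if $L_z$ commutes with every $L_x$.

**Definition 4 (Jordan System).** The map (1) is a *Jordan system* if, for some Euclidean Jordan product on $\mathcal V$,

$$f(v)=A(v\circ v),$$

where $A:\mathcal V\to\mathcal W$ is a linear surjection whose kernel contains $\mathbf 1$ and consists of central elements.

We need three standard facts [12, Prop. II.1.2, Thm. III.1.1, Prop. III.1.3].

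- The powers of an element $x$ associate, and the operators $L_{x^k}$ commute.
- Every $x$ can be written as $\sum_i\lambda_ip_i$ with real $\lambda_i$, where the $p_i$ are nonzero idempotents with $p_i\circ p_j=0$ for $i\ne j$ and $\sum_ip_i=\mathbf 1$.
- For an idempotent $p$, the eigenvalues of $L_p$ lie in $\{0,\tfrac12,1\}$.

Put $\exp x=e^{L_x}\mathbf 1=\sum_ie^{\lambda_i}p_i$. The operators $L_{p_i}$ are positive semidefinite and sum to the identity, so $L_{\exp x}$ is positive definite. The set $\Omega=\exp\mathcal V$ is the *symmetric cone* of the algebra.

### B. The Logarithmic Potential and Global Sections

**Theorem 1 (Global Sections of Jordan Systems).** *Let $f$ be a Jordan system, and let $P_K$ be the orthogonal projection onto $K=\ker A$. Then $\exp$ is a diffeomorphism onto the open set $\Omega$, all states of $\Omega$ are regular, and $\mathbf 1$ is idle. The level sets $\mathcal M_C=\exp(C+K^\perp)$, $C\in K$, of the potential*

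$$\Phi(v)=P_K\log v$$

*foliate $\Omega$ by global orthogonal sections.*

*Proof.* We treat the exponential map, orthogonality, and global invertibility in turn.

*1)* By Duhamel's formula and commutativity of the product, the differential of $\exp$ at $x$ is

$$E_x=\int_0^1e^{(1-s)L_x}L_{\exp(sx)}\,ds .$$

The two factors in the integrand commute and are positive definite. Hence $E_x$ is symmetric positive definite, and $\exp$ is an injective local diffeomorphism. The formula also gives

$$E_x\mathbf 1=\exp x,\qquad E_x\exp(-x)=\mathbf 1,\qquad [E_x,L_z]=0\quad(z\in K).$$

*2)* At $v=\exp x$, the Jacobian $J(v)=2AL_v$ is surjective with kernel $L_v^{-1}K$. In particular $\mathbf 1$ is idle. For $z\in K$,

$$\nabla\langle z,\log v\rangle=E_x^{-1}L_z\mathbf 1=L_z\exp(-x)=L_v^{-1}z,$$

where the last equality follows from $L_vL_z\exp(-x)=L_z\mathbf 1$. Thus the gradients of the components of $\Phi$ span $\ker J(v)$, and each $\mathcal M_C$ is an orthogonal manifold.

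*3)* Parameterize $\mathcal M_C$ by $y\mapsto\exp(C+A^Ty)$. In this parameter, $f$ becomes

$$F(y)=A\exp(2C+2A^Ty)=\nabla\psi(y),\qquad\psi(y)=\tfrac12\langle\mathbf 1,\exp(2C+2A^Ty)\rangle .$$

The Hessian $2AE_{2C+2A^Ty}A^T$ is positive definite, so $F$ is an injective local diffeomorphism.

For surjectivity, note that a nonzero idempotent satisfies $\langle\mathbf 1,p\rangle=\|p\|^2$. This is bounded below by a constant $\beta>0$, because $\|L_p\|\ge1$. Therefore

$$\langle\mathbf 1,\exp x\rangle\ge\beta\,e^{\max_i\lambda_i}\ge\beta\,e^{\lambda_{\max}(L_x)}.$$

For $\xi=A^Ty\ne0$ we have $\langle\mathbf 1,L_\xi\mathbf 1\rangle=0$ and $L_\xi\mathbf 1\ne0$, so $L_\xi$ has a positive eigenvalue. By compactness, $\lambda_{\max}(L_{C+A^Ty})\ge\beta'\|y\|-\|L_C\|$ for some $\beta'>0$. Hence $\psi$ grows exponentially. For every $w$, the function $\psi(y)-\langle w,y\rangle$ attains a minimum, and there $F(y)=w$. ∎

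**Remark 2 (The Extremal Orthant).** Let $b\in\ker A_0$ have no zero entry, and put $c=\operatorname{sign}(b)\odot\sqrt{|b|}$. The product $(u\circ v)_i=u_iv_i/c_i$ has unit $c$, and $\Omega$ is the orthant of $c$. With $A=A_0\operatorname{diag}(|c_i|)$, the Jordan system equals the signed-quadratic map on $\Omega$, and

$$\langle c,\log v\rangle=\sum_i|b_i|\ln|v_i|+\text{const}.$$

This recovers the extremal sections of [5], [6].

**Remark 3 (The Other Cones).** Every Euclidean Jordan algebra is a direct sum of simple factors [12, Ch. V]. These are $\mathbb R$, the spin factors $\mathbb R\times\mathbb R^k$ with $k\ge2$, the Hermitian matrices over $\mathbb R$, $\mathbb C$, or $\mathbb H$, and the $3\times3$ Hermitian octonion matrices. For $r=1$, the potential is a positive combination of the log-determinants of the factors. Unless all factors are $\mathbb R$, the $Q_k$ do not commute, and no orthonormal coordinates separate the variables.

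The spin factor has $(t,x)^2=(t^2+\|x\|^2,2tx)$, and on its own it yields the bilinear example of [8]. For $k=2$, this square consists of the mean and the first harmonics of $\omega(\phi)^2$, where $\omega(\phi)=t+\sqrt2(x_1\cos\phi+x_2\sin\phi)$. It is thus an idealized model of a rotor whose speed is modulated once per revolution.

## V. Rigidity of the Orthogonal Foliation

In Subsections A and B, $\mathcal U$ is a nonempty relatively open subset of $\mathcal I$ on which $d(c)\ge6$.

### A. Closure of the Brackets

**Lemma 3 (Closure at Length Three).** *We have $\mathfrak p_2N_c=\{0\}$ for all $c\in\mathcal U$, and $\mathfrak p_3\subset\mathfrak p$.*

*Proof.* Let $c\in\mathcal U$, $B\in\mathfrak p_2+\mathfrak p_4$, and $Q\in\mathfrak p$. Then $[Q,B]\in\mathfrak p_3+\mathfrak p_5$, so $[Q,B]c$ lies in $\mathfrak pc$ and is orthogonal to $c$. By (5), $Bc\perp\mathfrak pc$. Since also $Bc\in\mathfrak pc$, we obtain

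$$(\mathfrak p_2+\mathfrak p_4)\,c=\{0\}\qquad(c\in\mathcal U). \tag{6}$$

Differentiating (6) along $\mathcal U$ proves the first claim.

Now let $P\in\mathfrak p_3$. For $u\in\mathcal U$ we have $Pu=Q_{y(u)}u$, and $y(u)$ is smooth because $u$ is regular. Fix $c\in\mathcal U$ and put $S=P-Q_{y(c)}$, so that $Sc=0$.

For $Q\in\mathfrak p$, the commutator $[Q,S]$ lies in $\mathfrak p_2+\mathfrak p_4$, so (6) gives $SQc=0$. The symmetric operator $S$ therefore vanishes on $\mathfrak pc$ and has its range in $N_c$.

On the other hand, differentiating $Su=Q_{y(u)-y(c)}u$ along $\mathcal U$ at $u=c$ gives $SN_c\subset\mathfrak pc$. Hence $S$ vanishes on $N_c$ as well, and $P=Q_{y(c)}\in\mathfrak p$. ∎

Since $\mathfrak p$ consists of symmetric operators, $\mathcal V$ is an orthogonal sum of minimal nonzero $\mathfrak p$-invariant subspaces $\mathcal V_i$. The corresponding orthogonal projections $\pi_i$ commute with $\mathfrak p$.

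**Lemma 4 (Redundant Directions Rescale the Blocks).** *There is a state $c\in\mathcal U$ such that every $\pi_ic$ is nonzero and $N_c\subset\bigoplus_i\mathbb R\,\pi_ic$.*

*Proof.* Let $\mathcal F=\{u:\mathfrak p_2u=\{0\}\}$, with orthogonal projection $\Pi$. Let $\mathcal A$ be the associative algebra generated by $\mathfrak p$ and the identity. For a basis $(B_j)$ of $\mathfrak p_2$, the space $\mathcal F$ is the kernel of the symmetric operator $\sum_jB_j^2$. Thus $\Pi$ is a polynomial in that operator, and $\Pi\in\mathcal A$.

We claim that $\Pi W\Pi$ is symmetric for every product $W$ of $k$ elements of $\mathfrak p$. This is clear for $k\le1$. For $k\ge2$, exchanging two adjacent factors changes $W$ by $W'BW''$ with $B\in\mathfrak p_2$. Since $B\Pi=0$,

$$W'BW''\Pi=W'[B,W'']\Pi .$$

By Lemma 3, $W'[B,W'']$ is a sum of products of $k-2$ elements of $\mathfrak p$. Reversing $W$ by such exchanges shows, by induction, that $\Pi(W-W^T)\Pi$ is symmetric. It is also skew, so it vanishes, which proves the claim.

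Thus $\Pi\mathcal A\Pi$ is an algebra of symmetric operators, and is therefore commutative. It preserves $\mathcal F\cap\mathcal V_i$. If this space is nonzero, choose a common eigenvector $u$ in it. Minimality gives $\mathcal Au=\mathcal V_i$, and hence

$$\pi_i\mathcal F=\Pi\mathcal V_i=\Pi\mathcal A\Pi u=\mathbb Ru .$$

So $\dim\pi_i\mathcal F\le1$ for every $i$.

Finally, $\pi_i$ cannot vanish on a nonempty open part of $\mathcal U$. At a point $c$ of that part it would annihilate both $N_c$ and $\mathfrak pc$, and hence all of $\mathcal V$. The sets $\{c\in\mathcal U:\pi_ic\ne0\}$ are therefore open and dense, and we choose $c$ in their intersection. Lemma 3 gives $c\in N_c\subset\mathcal F$, so $\mathcal F=\bigoplus_i\mathbb R\,\pi_ic$. ∎

### B. Reconstruction of the Product

**Theorem 2 (Fifth-Order Rigidity).** *If $d(c)\ge6$ on a nonempty relatively open set $\mathcal U\subset\mathcal I$, then $f$ is a Jordan system, for a product whose unit lies in $\mathcal U$.*

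*Proof.* Take $c$ from Lemma 4. Every $x\in\mathcal V$ has a unique expression

$$x=Qc+\sum_iz_i\pi_ic,\qquad Q\in\mathfrak p,\quad\sum_iz_i\pi_ic\in N_c .$$

Define

$$L_x=Q+\sum_iz_i\pi_i,\qquad x\circ y=L_xy .$$

Each $L_x$ is symmetric, $L_xc=x$, and $L_c$ is the identity. The elements of $N_c$ are central, and $[L_x,L_y]\in\mathfrak p_2$ for all $x,y$. By (6),

$$x\circ y-y\circ x=[L_x,L_y]c=0 .$$

The product is therefore commutative, with unit $c$.

To prove the Jordan identity, let $B\in\mathfrak p_2$. By Lemma 3, $[B,L_x]$ belongs to $\mathfrak p$ and maps $c$ to $Bx$. Hence $[B,L_x]=L_{Bx}$. Evaluating both quadratic forms at $x$ and using (5) gives

$$-2\langle x^2,Bx\rangle=\langle x,L_{Bx}x\rangle=\langle x^2,Bx\rangle,$$

so $\langle x^2,Bx\rangle=0$. Taking $B=[L_a,L_b]$ yields

$$0=\langle a\circ x^2,b\circ x\rangle-\langle b\circ x^2,a\circ x\rangle=\langle[L_x,L_{x^2}]a,b\rangle$$

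for all $a,b$. Thus $[L_x,L_{x^2}]=0$.

Finally, $Q_k=L_{Q_kc}$, so $f_k(v)=\langle Q_kc,v\circ v\rangle$. Hence $f(v)=A(v\circ v)$, where $A$ is surjective and $\ker A=N_c$. ∎

### C. The Classification and the Lower Bound

**Theorem 3 (Jordan Structure or Drift).** *For a map (1) satisfying Assumption 1, the following are equivalent.*

1. *$f$ is a Jordan system.*
2. *Some nonempty open subset of $\mathcal V$ is foliated by global orthogonal sections.*
3. *$\Delta$ is integrable on some nonempty open set of regular states.*
4. *$\delta_c(\varepsilon)=o(\varepsilon^5)$ for every $c$ in some nonempty relatively open subset of $\mathcal I$.*

*If these conditions fail, then for every $c$ in an open dense subset of $\mathcal I$ there is $\kappa>0$ such that*

$$\delta_c(\varepsilon)\ge\kappa\,\varepsilon^5\qquad\text{for all small }\varepsilon>0. \tag{7}$$

*Proof.* Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Lemma 1 gives 3 ⇒ 4. Under condition 4, Lemma 2 gives $d(c)\ge6$ on an open set, and Theorem 2 gives condition 1.

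The set $\{c\in\mathcal I:d(c)\le5\}$ is open by (4). If $f$ is not a Jordan system, it is dense by Theorem 2. Lemma 2 gives (7) on this set. ∎

In particular, by Lemmas 1 and 3, every Jordan system satisfies

$$\mathfrak p_3\subset\mathfrak p,\qquad\mathfrak p_2N_c=\{0\}\quad(c\in\mathcal I). \tag{8}$$

## VI. Loss of Singularity Avoidance and Sharpness

### A. The Minimally Redundant Case

With one redundant actuator, as in [5], there are no exceptional idle states. Homogeneity then turns local drift into a global failure.

**Theorem 4 (Collapse and Windup).** *Let $r=1$, and let $c$ be any idle state of (1). If $f$ is a Jordan system, then $c$ lies on a global orthogonal section. Otherwise $d=d(c)\in\{3,5\}$, and the following hold for every $\rho>0$ and every open cone $\Gamma$ containing $c$.*

1. *There is a unit-speed task path on a finite interval $[0,T)$, with $\|w\|\le\rho$, whose lift from $c$ stays in $\Gamma$ and satisfies $v(t)\to0$ and $\|\dot v(t)\|\to\infty$ as $t\to T$.*
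2. *There is a task loop of length at most $\rho$ whose periodic repetition has a lift from $c$ that stays in $\Gamma$ for all time. After $k$ periods the state is $t_kc$, where $t_k/k^{1/(2d)}$ tends to a positive limit.*

*Proof.* Since $r=1$, we have $N_c=\mathbb Rc$ and $\mathfrak pc=c^\perp$. The ray $\{tc:t>0\}$ is open in $\mathcal I$, and the bracket order is constant on it.

If $f$ is a Jordan system, then $d=\infty$, and Theorem 2 supplies a product whose unit lies on this ray. Then $c\in\Omega$, and Theorem 1 applies. Otherwise Theorem 2 gives $d\le5$. Skew operators map $c$ into $c^\perp$, so $d$ is odd.

By Lemma 2, after labeling the loops suitably, the lift of $\varepsilon\ell_\pm$ ends at $\theta_\pm(\varepsilon)c$, where

$$\theta_\pm(\varepsilon)=1\pm\alpha\varepsilon^d+O(\varepsilon^{d+1}),\qquad\alpha>0 .$$

Fix $\varepsilon$ so small that, for all $\varepsilon'\in(0,\varepsilon]$, the loops $\varepsilon'\ell_\pm$ have length at most $\rho$, their lifts stay in $\Gamma$, and $0<\theta_-(\varepsilon')<1<\theta_+(\varepsilon')$. Note that if $v$ lifts $w$, then $sv$ lifts $s^2w$ for every $s>0$.

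*1)* Put $\theta=\theta_-(\varepsilon)$, and concatenate the loops $\theta^{2k}\varepsilon\ell_-$ for $k=0,1,\dots$. Their total length is finite. The $k$-th lift is $\theta^k$ times the initial one, so $v\to0$. At unit task speed, $\|\dot v\|\ge1/\|J(v)\|\to\infty$.

*2)* Repeating $\varepsilon\ell_+$ gives

$$t_0=1,\qquad t_{k+1}=t_k\,\theta_+(\varepsilon t_k^{-2}).$$

The sequence increases. A finite limit $t$ would satisfy $\theta_+(\varepsilon t^{-2})=1$, so $t_k\to\infty$. Consequently $t_{k+1}^{2d}-t_k^{2d}\to2d\alpha\varepsilon^d$, and $t_k^{2d}/k$ has the same limit. ∎

### B. Weak Rotor Interference

**Corollary 1 (Fragility of the Extremal Foliation).** *Use the standard inner product. Let $A_0$ have full row rank, let $b\in\ker A_0$ have no zero entry, and let $\mathcal O$ be the open orthant of $b$. Suppose that $M_{ij}+M_{ji}\ne0$ for some pair $i\ne j$ whose columns in $A_0$ are linearly independent.*

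*Then, for all sufficiently small $\mu\ne0$, the map (3) has idle states in $\mathcal O$, and its orthogonal distribution is not integrable on any nonempty open set of regular states in $\mathcal O$. The bound (7) holds on an open dense set of these idle states. If $r=1$, collapse and windup occur within $\mathcal O$ from each of them.*

*Proof.* The idle state of Remark 2 persists for small $\mu$ by the implicit function theorem. On $\mathcal O$, the map (3) has operators

$$Q^\mu_y=\Xi+\tfrac\mu2(\Xi M+M^T\Xi),\qquad\Xi=\operatorname{diag}(\xi),\quad\xi=\operatorname{sign}(b)\odot A_0^Ty .$$

By Theorems 3 and 4, it suffices to show that they do not define a Jordan system.

Choose $y,y'$ such that the corresponding vectors satisfy $(\xi_i,\xi_j)=(1,0)$ and $(\xi'_i,\xi'_j)=(0,1)$. Then $[Q_y^\mu,Q_{y'}^\mu]=\mu B+O(\mu^2)$, with

$$B_{ij}=\tfrac12(\xi_i\xi'_j-\xi_j\xi'_i)(M_{ij}+M_{ji})\ne0 .$$

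Hence $\mu^{-1}[Q^\mu_y,[Q^\mu_y,Q^\mu_{y'}]]$ tends to $[\Xi,B]$, whose $(i,j)$ entry is $B_{ij}$.

If (8) held along a sequence $\mu\to0$, these operators would equal $Q^\mu_{z(\mu)}$. The vectors $z(\mu)$ would be bounded, because $z\mapsto Q_z^0$ is injective. The limit would then be diagonal, a contradiction. ∎

### C. Optimality of the Exponent

**Proposition 1 (Drift of Exactly Fifth Order).** *For every $r\ge1$, there is a non-Jordan map (1) of redundancy $r$, satisfying Assumption 1, such that $d(c)=5$ at every idle state. The exponent in (7) therefore cannot be lowered, even with a free choice of the idle state.*

*Proof.* Let $\mathcal V$ be the real symmetric $3\times3$ matrices, with $\langle x,y\rangle=\frac13\operatorname{tr}(xy)$ and $x\circ y=\frac12(xy+yx)$. Write $v=t\mathbf 1+x$ with $x$ traceless, and let $(\cdot)_0$ denote the traceless part. For $\tau\notin\{0,1,-1\}$, define

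$$f_\tau(v)=2tx+\tau(x^2)_0\in\mathbf 1^\perp\cong\mathbb R^5 .$$

Here $r=1$. For traceless $a$,

$$Q_av=\langle a,x\rangle\mathbf 1+ta+\tau(a\circ x)_0 .$$

Since $Q_a\mathbf 1=a$, the nonzero multiples of $\mathbf 1$ are idle. There are no other idle states. Indeed, $f_\tau^{-1}(0)$ is a curve near an idle state and is invariant under orthogonal conjugation, whereas a nonscalar matrix has an orbit of dimension at least 2.

The vector $Q_aQ_b\mathbf 1$ is symmetric in $a$ and $b$, so $\mathfrak p_2\mathbf 1=\{0\}$. By (5), $\mathfrak p_3\mathbf 1\subset\mathbf 1^\perp=\mathfrak p\mathbf 1$. Hence $d(\mathbf 1)\ne3$.

Now take $a=\operatorname{diag}(2,-1,-1)/\sqrt2$ and $b=\sqrt{3/2}\,\operatorname{diag}(0,1,-1)$, and put $s=\tau/\sqrt2$. The operators $Q_a$ and $Q_b$ preserve the diagonal matrices. In the orthonormal basis $(\mathbf 1,a,b)$, their restrictions are

$$Q_a=\begin{pmatrix}0&1&0\\1&s&0\\0&0&-s\end{pmatrix},\qquad Q_b=\begin{pmatrix}0&0&1\\0&0&-s\\1&-s&0\end{pmatrix}.$$

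On this subspace, direct multiplication gives

$$[[Q_a,Q_b],Q_a]+(1-\tau^2)Q_b=-3s(1-\tau^2)\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix}.$$

This operator is nonzero and annihilates the regular state $\mathbf 1$, so it is not in $\mathfrak p$. By (8), $f_\tau$ is not a Jordan system. Theorem 4 now gives $d=5$ at every idle state.

For $r\ge2$, append $r$ variables and the single task $u_1^2+\dots+u_{r-1}^2-u_r^2$. The idle states are pairs of idle states of the two blocks, and the spaces $\mathfrak p_j$ with $j\ge2$ are unchanged. Hence $d=5$ throughout. Lemma 2 gives the last assertion. ∎

**Remark 4 (Role of the Hypotheses).** Three examples show that the restrictions above are needed.

1. *Theorem 3 needs an idle state.* The map $(x,y)\mapsto(x_1y_1,\,x_1y_2+x_2y_1,\,x_2y_2)$ has fiber direction $(x,-y)$ at its regular states, so the level sets of $\|x\|^2-\|y\|^2$ integrate $\Delta$. It has no idle state and is therefore not a Jordan system.

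2. *The bound (7) can have exceptional idle states.* Let $f(v,u)=f_0(v)+h(u)$, where $f_0$ is a Jordan system and $h$ is a quadratic map with noncommuting operators. Then $(\mathbf 1,0)$ lies on the global orthogonal section $\mathcal M_0\times\{0\}$. However, the second condition in (8) fails at that state, so $f$ is not a Jordan system.

3. *Theorem 4 needs $r=1$.* On real $2\times2$ matrices, $f(X)=(XX^T)_0$ has $r=2$ and $d(I)=2$. Its lifts satisfy $\dot X=a(t)X$ with $a(t)$ traceless, so they conserve $\det X$. A lift from $I$ cannot approach zero, and it ends at a rotation after every closed loop.

## VII. Summary: The Orthogonal Geometry of Quadratic Systems

A homogeneous quadratic map with an idle state falls into exactly one of two classes.

1. *Jordan systems:* The orthogonal distribution is integrable at all regular states. A symmetric cone is foliated by global orthogonal sections, which are the level sets of $P_K\log v$.

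2. *Drifting systems:* No open set carries an orthogonal foliation. On an open dense set of idle states, the drift has exact order $\varepsilon^d$ with $2\le d\le5$. For $r=1$, every idle state has $d=3$ or $d=5$, and both collapse and windup occur.

## VIII. Conclusions

The orthogonal foliation discovered in [5] extends beyond separable actuation. Among homogeneous quadratic maps with an idle state, it extends exactly to the Jordan systems, with symmetric cones in place of the extremal orthants. Brackets of length five decide whether a map belongs to this family, and shorter brackets at the idle states do not suffice.

Weak rotor interference of the kind in Corollary 1 takes a signed-quadratic system out of the family. A minimum-norm rate allocator based on such a coupled model therefore needs a null-space correction to be repeatable. We have not classified the integrable quadratic maps without an idle state, nor determined which non-Jordan maps with $r\ge2$ admit collapse.
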